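# On the Mistake Bound of Computable Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hasrati and Ben-David found a decidably representable class of Littlestone dimension 2 on which every computable online learner errs at least three times. We determine all pairs of Littlestone dimension and computable mistake bound that can occur. For decidably representable classes of dimension $d$, the possible mistake bounds are exactly the integers from $d$ to the value of the consistent-oracle game in dimension $d-1$. A variant of the game gives the exact answer for recursively enumerably representable classes. In both settings, the worst case is $4$ for $d=2$ and at least $(3^d-1)/2$ in general.

Furthermore, we prove a dichotomy for learners with access to an oracle. An oracle of PA degree reduces the worst case to $d$, and no other oracle reduces it by even one mistake. We also show that $\Theta(d)$ halting queries are necessary and sufficient to guarantee $O(d)$ mistakes. Finally, we show that optimal computable online learning is characterized neither by significant inputs nor by any combinatorial parameter.

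## 1. Introduction

The optimal mistake bound of a hypothesis class equals its Littlestone dimension (Littlestone, 1988). Hasrati and Ben-David (2023) asked whether this remains true for computable online (c-online) learners. They considered classes that are recursively enumerably representable (RER) or, more restrictively, decidably representable (DR), and constructed a DR class of dimension 2 with no computable optimal learner. Their theorem gives a gap of one mistake. To our knowledge, no larger gap has been established for RER classes.

Later work bounded the gap from above. Assos et al. (2023) gave a learner that makes $2^{O(d)}$ mistakes on classes of dimension $d$ using only an oracle for consistent hypotheses. Kozachinskiy and Steifer (2024) obtained the bound $O(256^d)$ and observed that it applies to c-online learning of RER classes. They also proved a lower bound of $3^d$ in the oracle model. That lower bound does not apply to c-online learners, which may be designed for one particular class: it uses finite classes, and each of these has a computable optimal learner. Related work treats an effective version of the dimension (Delle Rose et al., 2025) and learning without a uniform mistake bound (Kalociński and Steifer, 2025).

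Our main result is an exact description of the gap (Section 4). We consider two games, with values $G_{\rm eager}(k)\le G_{\rm lazy}(k)$, the first of which is the game of Kozachinskiy and Steifer. For $d\ge1$, a DR class with Littlestone dimension $d$ and computable mistake bound $m$ exists if and only if
$$d\le m\le G_{\rm eager}(d-1).$$
The same holds for RER classes with $G_{\rm lazy}$. Thus, in the worst case, designing the learner for the class is worth exactly one unit of Littlestone dimension. Both upper limits equal $1$ for $d=1$, equal $4$ for $d=2$, and are at least $(3^d-1)/2$. The game values can be computed by finite search, but we do not obtain a closed form for them.

We also measure how much noncomputable information is needed to close the gap. Our lower bound holds unchanged relative to every oracle that is not of PA degree, while every PA degree computes optimal learners (Section 4.3). If we count queries instead, $8d+1$ questions to the halting problem suffice for $8d$ mistakes, and $\Omega(d)$ questions are necessary even for polynomially many mistakes (Section 5).

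Finally, we return to the problem of characterizing optimal c-online learning (Section 6). Hasrati and Ben-David state a necessary and sufficient condition in terms of significant inputs. We give a DR class that satisfies their condition but is not optimally c-online learnable. They also ask for combinatorial characterizations of computable learnability, and we show that optimal c-online learnability has none.

Sections 2 and 3 contain the background and definitions. The combinatorial analysis of the two games is in Appendix A.

## 2. General Background

This section fixes notation and records the classical results that we use.

### 2.1 Online learning

A hypothesis is a function $h:\mathbb N\to\{0,1\}$, and $\chi_E$ is the hypothesis with support $E$. A sample is a finite sequence of labeled instances. For a class $\mathcal H$, the *version space* $\mathcal H_S$ consists of the members of $\mathcal H$ that agree with the sample $S$, and $S$ is *realizable* if $\mathcal H_S\neq\emptyset$. We write $\mathcal H^{(x,b)}=\{h\in\mathcal H:h(x)=b\}$.

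A learner maps a sample $S$ and an instance $x$ to a prediction $A(S,x)$. Its *mistake bound* is the supremum of its number of errors over all realizable samples, presented one example at a time.

A complete binary tree with instances at its internal nodes is *shattered* by $\mathcal H$ if the sample along each branch is realizable. The *Littlestone dimension* $\operatorname{Ldim}(\mathcal H)$ is the largest depth of a shattered tree, with $\operatorname{Ldim}(\emptyset)=-1$. It does not increase when we pass to a subclass or restrict the domain. It is unchanged if we add instances on which all hypotheses agree.

**Theorem 1 (Littlestone, 1988).** *The least mistake bound of a learner for a nonempty class $\mathcal H$ is $\operatorname{Ldim}(\mathcal H)$. It is attained by the Standard Optimal Algorithm, which predicts a label $b$ maximizing $\operatorname{Ldim}(\mathcal H_S^{(x,b)})$.*

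Considering the root of a shattered tree shows that, for $k\ge0$,
$$\operatorname{Ldim}(\mathcal H)\ge k+1\iff \exists x\ \ \forall b\in\{0,1\}:\ \operatorname{Ldim}(\mathcal H^{(x,b)})\ge k.\tag{1}$$

**Definition 2 (center).** A *$k$-center* of $\mathcal H$ is a binary function $c$ on the domain such that $\operatorname{Ldim}(\mathcal H^{(x,1-c(x))})\le k-1$ for every $x$.

By (1), a class has a $k$-center if and only if its dimension is at most $k$.

### 2.2 Computability

Let $(\varphi_i)_{i\in\mathbb N}$ be a standard numbering of the partial computable functions. Finite objects are identified with their codes. An oracle $X$ has *PA degree* if it computes a complete consistent extension of Peano arithmetic. Computable oracles do not have PA degree. A *$\Pi^0_1$ class* is a subset of $\{0,1\}^{\mathbb N}$ defined by a recursively enumerable (r.e.) list of forbidden finite patterns.

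**Theorem 3 (see Jockusch and Soare, 1972; Soare, 2016).** *The following are equivalent.*

1. *$X$ has PA degree.*
2. *$X$ computes a member of every nonempty $\Pi^0_1$ class.*
3. *$X$ computes a total function $g:\mathbb N\to\{0,1\}$ with $g(i)\ne\varphi_i(i)$ whenever $\varphi_i(i)$ converges.*

## 3. Setup and definitions

We now define the mistake bounds under study (Section 3.1) and the games that determine them (Section 3.2).

### 3.1 Computable mistake bounds

We follow the conventions of Hasrati and Ben-David (2023). A class is *RER* if it equals $\{\varphi_i:i\in E\}$ for an r.e. set $E$ of indices of total binary functions. It is *DR* if its members have finite supports and the set of these supports, coded as explicit finite lists, is decidable. Every DR class is RER.

**Definition 4 (computable mistake bound).** An *$X$-computable learner for $\mathcal H$* is a partial $X$-computable function $A$ such that $A(S,x)$ converges to a bit for every realizable $S$ and every $x$. The least mistake bound of such a learner is denoted by $M^X(\mathcal H)$. When $X=\emptyset$, we call $A$ a *c-online learner* and write $M^c(\mathcal H)$.

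A class of finite dimension is *optimally c-online learnable* if $M^c(\mathcal H)=\operatorname{Ldim}(\mathcal H)$.

### 3.2 Eager and lazy games

In the games below, the adversary contradicts every prediction and must then exhibit a hypothesis that justifies its labels.

**Definition 5 (eager and lazy games).** Fix $k\ge0$. Round $t$ of the *$k$-game* has three steps.

1. The adversary names a new instance $x_t$.
2. The learner predicts a bit, and $y_t$ is set to the opposite bit.
3. The adversary supplies a hypothesis $f_t$ with $f_t(x_s)=y_s$ for all $s\le t$.

The adversary *survives* round $t$ if $\operatorname{Ldim}(\{f_1,\dots,f_t\})\le k$.

In the *eager* game, each $f_t$ is a function on $\mathbb N$ and is disclosed in full. In the *lazy* game, hypotheses are defined only on the instances named so far. The adversary chooses and announces $f_1(x_t),\dots,f_{t-1}(x_t)$ in step 1, and the dimension is computed over $\{x_1,\dots,x_t\}$.

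The values $G_{\rm eager}(k)$ and $G_{\rm lazy}(k)$ are the largest numbers of rounds that the adversary can guarantee to survive.

An eager strategy induces a lazy one, so $G_{\rm eager}\le G_{\rm lazy}$. The eager game is the consistent-oracle game of Kozachinskiy and Steifer (2024) with the correctly predicted rounds omitted. This omission does not change the value, since the learner can ignore such rounds.

**Theorem 6 (Kozachinskiy and Steifer, 2024).** *The learner can limit the eager $k$-game to $O(256^k)$ rounds by a strategy that evaluates hypotheses only at instances the adversary has named.*

This strategy can also be used in the lazy game, and extending all hypotheses by zeros turns a lazy play against it into an eager one. Hence $G_{\rm lazy}(k)=O(256^k)$, and both values are finite.

Let $G$ denote either value. For a position $P$ at the end of a round, let $r(P)$ be the number of further rounds that the adversary can guarantee to survive, with $r(P)=-1$ if it has already lost. These further rounds form a play of the $k$-game on their own, so $r(P)\le G(k)$. Complementing every hypothesis at $x_1$ exchanges the two outcomes of the first round. The first prediction is therefore irrelevant, and
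$$r(P)\le G(k)-1\quad\text{for every position $P$ after one round.}\tag{2}$$

**Lemma 7 (game values).** *In both games, $G(0)=1$, $G(1)=4$, and $G(k)\ge3G(k-1)+1$ for all $k\ge1$. In particular, $G(k)\ge(3^{k+1}-1)/2$.*

The proof, given in Appendix A, builds on the ternary construction of Kozachinskiy and Steifer.

## 4. Optimal c-online mistake bounds

This section proves our main theorem. We prepare two tools in Section 4.1, prove the upper bound in Section 4.2, and construct matching classes in Section 4.3.

**Theorem 8 (computable mistake bounds in dimension $d$).** *Let $d\ge1$. Let $(\mathfrak C,G)$ be either the family of DR classes with $G_{\rm eager}$, or the family of RER classes with $G_{\rm lazy}$.*

1. *Every $\mathcal H\in\mathfrak C$ with $\operatorname{Ldim}(\mathcal H)=d$ satisfies $d\le M^c(\mathcal H)\le G(d-1)$.*
2. *For every integer $m$ with $d\le m\le G(d-1)$, there is a class $\mathcal H\in\mathfrak C$ with $\operatorname{Ldim}(\mathcal H)=d$ such that $M^X(\mathcal H)=m$ for every oracle $X$ that is not of PA degree. In particular, $M^c(\mathcal H)=m$.*
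3. *If $X$ has PA degree, then $M^X(\mathcal H)=d$ for every $\mathcal H\in\mathfrak C$ with $\operatorname{Ldim}(\mathcal H)=d$.*

Combining the theorem with Lemma 7 gives the following.

**Corollary 9 (exponential gap).** *For each $d\ge2$, there is a DR class $\mathcal H$ of Littlestone dimension $d$ for which the following conditions on an oracle $X$ are equivalent.*

1. *$X$ computes a learner for $\mathcal H$ with fewer than $(3^d-1)/2$ mistakes.*
2. *$X$ computes an optimal learner for every RER class of finite Littlestone dimension.*
3. *$X$ has PA degree.*

### 4.1 Two constructions of c-online learners

Call a class *explicit* if its members have finite supports and these supports can be enumerated as finite lists. Every DR class is explicit.

In Sections 4.1 and 4.2, we treat both settings together. Either "effective" means explicit and $G=G_{\rm eager}$, or it means RER and $G=G_{\rm lazy}$. In each case, a condition on the values at finitely many instances defines an effective subclass, uniformly in that condition.

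**Lemma 10 (playing the game computably).** *For each $k\ge0$, there is an algorithm that turns an enumeration of an effective class $\mathcal F$ with $\operatorname{Ldim}(\mathcal F)\le k$ into a c-online learner for $\mathcal F$ with at most $G(k)-1$ mistakes.*

**Proof.** Suppose that the adversary has survived up to position $P$ and now names $x$. In the lazy game, this move includes the values of the earlier hypotheses at $x$. Let $r(P,x,b)$ be the maximum of $r$ over the positions that can result when the label is $b$. Then
$$r(P)\ge1+\min_b r(P,x,b).\tag{3}$$

We first show that $r(P,x,b)$ is computable. Since it is finite, it suffices to decide whether it is at least a given $n\ge0$. In the lazy game this is a finite search, as the names of the instances are irrelevant.

In the eager game, assume that the hypotheses in $P$ are given by finite supports. Let $Z$ be the finite set consisting of these supports, the instances in $P$, and $x$. The inequality $r(P,x,b)\ge n$ is witnessed by one hypothesis and a strategy for $n$ further rounds. Over all sequences of predictions, this strategy names fewer than $2^n$ instances. Set every new hypothesis to zero outside $Z$ and these instances. This preserves consistency and does not increase the dimension of any position. Instances outside $Z$ are interchangeable, so we may take those that are used from the first $2^n$ numbers outside $Z$. The search is again finite.

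To define the learner, add a dummy instance $*$ on which all members of $\mathcal F$ are zero. Wait for some $f_1\in\mathcal F$, and let $P$ be the one-round position with example $(*,0)$ and hypothesis $f_1$.

If the next instance $x$ already occurs in $P$, predict its known label. Otherwise, predict a label $b$ maximizing $r(P,x,b)$, using the true values at $x$ of the hypotheses in $P$. After a correct prediction, leave $P$ unchanged. After a mistake, search $\mathcal F$ for a hypothesis consistent with the new example and the examples in $P$, and append this round to $P$. On realizable samples, the search terminates.

All hypotheses in $P$ come from $\mathcal F$, so $r(P)\ge0$ throughout. By (2), initially $r(P)\le G(k)-1$. By (3), each mistake decreases $r(P)$. ∎

The next lemma is a standard dovetailing argument. It allows some of the learners being combined to diverge.

**Lemma 11 (combining partial learners).** *Let $A_1,\dots,A_L$ be partial computable functions, and let $m_1,\dots,m_L\in\mathbb N$. Suppose that, for each $\mathcal H$-realizable sample, some $A_i$ outputs a bit in every round of that sample and errs at most $m_i$ times. Then we can uniformly construct a c-online learner for $\mathcal H$ with at most $m_1+\dots+m_L+L-1$ mistakes.*

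**Proof.** In each round, run all functions that have not been retired in parallel on the full history, and follow the first one that outputs a bit. Charge any mistake to that function. Retire $A_i$ after $m_i+1$ charges.

On a realizable sample, the function $A_i$ given by the assumption is never retired, so every round terminates. It receives at most $m_i$ charges, and each other $A_j$ receives at most $m_j+1$. Every input $(S,x)$ with $S$ realizable is a round of some realizable sample, so the learner converges on all required inputs. ∎

### 4.2 Finite advice removes one dimension

If a class of dimension $d$ had a computable $d$-center, we could follow it until the first mistake and then apply Lemma 10 with $k=d-1$. However, such a center need not exist.

For example, let $E_0$ and $E_1$ be disjoint, computably inseparable r.e. sets, and let
$$\mathcal H=\{\chi_{\{x\}}:x\in E_1\}\cup\{\chi_{\mathbb N\setminus\{x\}}:x\in E_0\}.$$
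This class has dimension 2, and so does $\mathcal H^{(x,b)}$ whenever $x\in E_b$. Every 2-center therefore separates $E_0$ from $E_1$.

We will show that finite advice gives a first prediction rule with a weaker guarantee. After a mistake, the target lies either in one class of dimension at most $d-1$, or in a union of two classes that are considerably easier to learn.

Each instance $x$ determines a point $h\mapsto h(x)$ of the compact product space $\{0,1\}^{\mathcal H}$. Let $K(\mathcal H)$ be the closure of the set of these points. We say that $x$ *matches* $p\in\{0,1\}^{\mathcal H}$ on $F\subseteq\mathcal H$ if $h(x)=p(h)$ for all $h\in F$. Thus $p\in K(\mathcal H)$ if and only if, on each finite $F$, it is matched by some instance.

The following lemma is a form of Shelah's definability of types for stable formulas (Shelah, 1990, Chapter II). We include the short proof.

**Lemma 12 (limit instances are finitely determined).** *Suppose that $\operatorname{Ldim}(\mathcal H)<\infty$ and $p\in K(\mathcal H)$. There is a finite set $Y\subset\mathbb N$ such that, for $h\in\mathcal H$, the value $p(h)$ depends only on $h|_Y$.*

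**Proof.** Suppose not. For $n=1,2,\dots$, choose $g_n,g'_n\in\mathcal H$ that agree on $x_1,\dots,x_{n-1}$ and satisfy $p(g_n)=1$ and $p(g'_n)=0$. Then choose $x_n$ matching $p$ on $\{g_i,g'_i:i\le n\}$.

For $i\le n$, we have $g_i(x_n)=1$ and $g'_i(x_n)=0$. For $i>n$, color the pair $\{n,i\}$ by the common value $g_i(x_n)=g'_i(x_n)$. By Ramsey's theorem, there is an infinite homogeneous set of indices.

If its color is 0, then on this set $g_i(x_n)=1$ exactly when $i\le n$. If its color is 1, then $g'_i(x_n)=1$ exactly when $i>n$. In either case $\mathcal H$ contains an infinite family of thresholds, and binary search gives shattered trees of every depth. ∎

**Proof of Theorem 8, part 1.** The lower bound follows from Theorem 1. We prove by induction on $d\ge1$ that every nonempty effective class $\mathcal H$ with $\operatorname{Ldim}(\mathcal H)\le d$ satisfies $M^c(\mathcal H)\le G(d-1)$.

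*The advice.* For $p\in K(\mathcal H)$ and $b\in\{0,1\}$, let
$$U_b(p)=\{h\in\mathcal H:p(h)=b\}.$$
These classes are effective by Lemma 12. Since a shattered tree needs only finitely many hypotheses, we can choose a finite $F_p\subseteq\mathcal H$ with
$$\operatorname{Ldim}(F_p\cap U_b(p))=\operatorname{Ldim}(U_b(p))\qquad\text{for }b=0,1.$$

The sets $\{p':p'|_{F_p}=p|_{F_p}\}$ form an open cover of $K(\mathcal H)$. By compactness, there are $p_1,\dots,p_N$ such that every instance matches some $p_i$ on $F_{p_i}$.

For each $i$, we build the following into the learner: programs for the members of $F_{p_i}$, the values of $p_i$ on them, and enumerations and dimensions of $U_0(p_i)$ and $U_1(p_i)$. If $d\ge2$ and $\operatorname{Ldim}(U_1(p_i))\le d-1$, we also include a c-online learner for $U_1(p_i)$ with at most $G(d-2)$ mistakes. Such a learner exists by induction. All of this is a finite amount of information.

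*The learner.* Until its first mistake, the learner handles an instance $x$ by finding the first $p$ on the list that $x$ matches on $F_p$. Then
$$F_p\cap U_b(p)\subseteq U_b(p)^{(x,b)}\qquad\text{for }b=0,1.\tag{4}$$
There are two cases.

*Case 1: $\operatorname{Ldim}(U_b(p))=d$ for some $b$.* The learner predicts $b$. By (4), $\mathcal H^{(x,b)}$ has dimension $d$. By (1), $\mathcal H^{(x,1-b)}$ has dimension at most $d-1$. If the prediction is wrong, the learner applies Lemma 10 to the latter class. It makes at most $G(d-1)$ mistakes in total.

*Case 2: both $U_0(p)$ and $U_1(p)$ have dimension at most $d-1$.* The learner predicts 0. If this is wrong, the target belongs to
$$U_1(p)\cup D,\qquad\text{where }D=U_0(p)^{(x,1)}.$$

We claim that $\operatorname{Ldim}(D)\le d-2$. Otherwise, $D$ and $U_0(p)$ both have dimension $d-1$. By (4) and the choice of $F_p$, so does $U_0(p)^{(x,0)}$. Then (1) gives $\operatorname{Ldim}(U_0(p))\ge d$, a contradiction.

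If $d=1$, then $D$ is empty and $U_1(p)$ consists of the target alone. The learner finds it by enumeration and makes $1=G(0)$ mistake in total.

If $d\ge2$, we have a stored learner for $U_1(p)$ with at most $G(d-2)$ mistakes. Lemma 10 gives a learner for $D$, uniformly in $x$, with at most $G(d-2)-1$ mistakes. Combine the two by Lemma 11 and run the result on the remaining examples. Including the first mistake, the total is at most
$$1+\bigl(G(d-2)+(G(d-2)-1)+1\bigr)=2G(d-2)+1\le G(d-1),$$
where the last inequality follows from Lemma 7. ∎

### 4.3 Classes attaining every admissible mistake bound

We place infinitely many copies of the adversary's strategy on disjoint blocks of the domain. Disjoint blocks are also used in the diagonalizations of Hasrati and Ben-David (2023) and Delle Rose et al. (2025). Here the labels in each block come from a tuple of programs. A learner is defeated by fixing this tuple one coordinate at a time, in the spirit of Jockusch's (1989) argument for bounded diagonally noncomputable functions.

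**Proof of Theorem 8, part 2.** Fix an adversary strategy that survives $m$ rounds of the $(d-1)$-game. Its moves are determined by the preceding labels. In the lazy game, it is a finite object. In the eager game, we make it finite by restricting all hypotheses to the set $Y$ of instances that it can name in these $m$ rounds.

For $e=(e_1,\dots,e_m)\in\mathbb N^m$, put $y^e_t=\varphi_{e_t}(e_t)$. Let $\ell(e)$ be the largest $\ell\le m$ such that $y^e_1,\dots,y^e_\ell$ all converge to bits. For $t\le\ell(e)$, let $s_t(e)$ be the total running time of the first $t$ of these computations, with $s_0(e)=0$. The relation "$t\le\ell(e)$ and $s=s_t(e)$" is decidable. Running the strategy on the labels $y^e_t$ produces hypotheses $f_1,\dots,f_{\ell(e)}$.

Computably identify $\mathbb N$ with the disjoint union of a $d$-element set $Q$ and infinite blocks $N_e$, for $e\in\mathbb N^m$. Our class is
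$$\mathcal H=\{\chi_E:E\subseteq Q\}\ \cup\ \bigcup_{e\in\mathbb N^m}\mathcal B_e,$$
where $\mathcal B_e$ contains at most $m$ hypotheses, all supported in $N_e$, defined as follows.

*The RER construction.* Let $N_e$ be a copy of $\{1,\dots,m\}\times\mathbb N$. For $t\le m$ with $t-1\le\ell(e)$, the *instance of round $t$* is $(t,s_{t-1}(e))$. For each $1\le j\le\ell(e)$, include in $\mathcal B_e$ the hypothesis that takes the value $f_j(x_t)$ on the instance of round $t$ and is zero on all other instances.

We can decide whether a given pair $(t,s)$ is the instance of round $t$. If it is, then $f_j(x_t)$ equals $y^e_t$ when $t\le j$, and is determined by $y^e_1,\dots,y^e_{t-1}$ when $t>j$. A total program for the hypothesis can thus be listed once $y^e_1,\dots,y^e_j$ have converged. Hence $\mathcal H$ is RER.

Apart from instances on which it is identically zero, $\mathcal B_e$ is a subtable of the final position of a play of the strategy. Therefore $\operatorname{Ldim}(\mathcal B_e)\le d-1$.

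*The DR construction.* Let $N_e$ consist of a copy of $Y$ and a set of *tags* $(j,s)$, where $1\le j\le m$ and $s\in\mathbb N$. The instance of round $t$ is the copy of $x_t$. For each $1\le j\le\ell(e)$ such that $f_j$ differs on $Y$ from all of $f_1,\dots,f_{j-1}$, include the hypothesis that copies $f_j$ on $Y$, equals 1 on the tag $(j,s_j(e))$, and is zero elsewhere.

A support that is not contained in $Q$ must contain exactly one tag. This tag specifies $e$, $j$, and a running time, and we can check the whole support by a bounded computation. Hence $\mathcal H$ is DR.

The tags do not increase the dimension of $\mathcal B_e$. At most one hypothesis equals 1 on a given tag, so a tag can label only a node on the last level of a shattered tree. The two leaves below that node are realized by distinct hypotheses. These differ somewhere on $Y$, and we may replace the tag by such an instance. Thus, again, $\operatorname{Ldim}(\mathcal B_e)\le d-1$.

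In both constructions, the first $t$ rounds of block $e$ form a realizable sample whenever $t\le\ell(e)$. Given such $e$ and $t$, we can compute this sample and, if $t<m$, the instance of round $t+1$.

*The dimension and the upper bound.* Predict 0 until the first mistake. If it occurs in $Q$, continue by predicting 1 only on instances already labeled 1. This gives at most $d$ mistakes in total.

If it occurs in $N_e$, the target belongs to $\mathcal B_e$. The Standard Optimal Algorithm for $\mathcal B_e$ then makes at most $d-1$ further mistakes, so $\operatorname{Ldim}(\mathcal H)\le d$. Equality holds because $\mathcal H$ contains every subset of $Q$.

A computable learner can instead follow the first enumerated member of $\mathcal B_e$ that is consistent with the sample. Each further mistake eliminates a member other than the target, so there are at most $m-1$ of them. Since $d\le m$, we get $M^X(\mathcal H)\le M^c(\mathcal H)\le m$ for every $X$.

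*The lower bound.* Suppose that $X$ does not have PA degree, and let $A$ be an $X$-computable learner for $\mathcal H$. For $t=0,\dots,m$, we construct a total $X$-computable map $E_t:\mathbb N^{m-t}\to\mathbb N^t$ with the following property:

> For every $z\in\mathbb N^{m-t}$, the tuple $e=(E_t(z),z)$ satisfies $\ell(e)\ge t$, and $A$ errs in each of the first $t$ rounds of block $e$.

The case $t=0$ is trivial. Suppose that $E_t$ is given for some $t<m$, and fix $z\in\mathbb N^{m-t-1}$. For $i\in\mathbb N$, let
$$e(i)=(E_t(i,z),\,i,\,z),$$
and let $g_z(i)$ be the prediction of $A$ in round $t+1$ of block $e(i)$. Since $\ell(e(i))\ge t$, the preceding sample is realizable and this prediction exists. Hence $g_z$ is a total binary function, and it is $X$-computable uniformly in $z$.

Applying Theorem 3 to $1-g_z$, we find that some $i$ satisfies $\varphi_i(i)\!\downarrow\,=1-g_z(i)$. Search for such an $i$ by dovetailing, and set $E_{t+1}(z)=(E_t(i,z),i)$. In block $e(i)$, the learner errs in the first $t$ rounds by the property of $E_t$. The next label is $\varphi_i(i)\ne g_z(i)$, so it also errs in round $t+1$.

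Taking $t=m$ gives a realizable sample on which $A$ makes $m$ mistakes. ∎

**Proof of Theorem 8, part 3.** View total learners as elements of $\{0,1\}^{\mathbb N}$. Since $\mathcal H$ is RER, its realizable samples can be enumerated. Making more than $d$ mistakes on a given sample depends on finitely many predictions. The total learners with mistake bound at most $d$ therefore form a $\Pi^0_1$ class. This class is nonempty by Theorem 1, so it has an $X$-computable member by Theorem 3. ∎

## 5. Online learning with few halting queries

Theorem 8 identifies the oracles that close the gap. We now consider how often an oracle must be consulted. A learner *uses $q$ queries* if, on every realizable sample, it asks at most $q$ distinct oracle questions over all rounds together.

**Theorem 13 (number of queries).** *Let $\mathcal H$ be a nonempty RER class of finite Littlestone dimension $d$.*

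1. *There is a learner for $\mathcal H$ that uses $8d+1$ queries to the halting problem and makes at most $8d$ mistakes.*
2. *If a learner for $\mathcal H$ uses $q$ queries to any oracle and makes at most $n$ mistakes, then $2^q(n+1)\ge M^c(\mathcal H)+1$. For the class in Corollary 9, this gives $q\ge d\log_2 3-\log_2(2n+2)$.*

The weights used in the proof are a variant of the "advanced sets" of Kozachinskiy and Steifer (2024).

**Proof.** A *packing* of a class is a finite list of its members with positive rational weights, such that every nonempty sublist $B$ has total weight at most $8^{\operatorname{Ldim}(B)}$. Lower bounds on the dimension are witnessed by finite trees, so the packings of $\mathcal H_S$ can be enumerated uniformly in $S$. One halting query thus decides whether there is a packing of at least a given total weight.

The learner maintains a number $T$ such that every packing of the current version space has weight less than $T$. Initially, $T=\frac43\cdot8^d$. In each phase, it asks whether the version space has a packing of weight at least $3T/4$. If not, it replaces $T$ by $3T/4$ and ends the phase.

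If so, it finds such a packing and predicts by weighted majority until it errs, say at $x$. The hypotheses in the packing that were wrong at $x$ form a packing $\mu$ of weight at least $3T/8$. Let $\nu$ be any packing of the new version space, and let $w$ be its weight.

We claim that concatenating $\mu$ and $\nu$ and multiplying all weights by $8/9$ gives a packing of the version space at the start of the phase. It suffices to check a sublist $B$ that meets both parts. Let these two parts of $B$ have dimensions $k_0$ and $k_1$. If $k_0\ne k_1$, then
$$8^{k_0}+8^{k_1}\le\tfrac98\,8^{\max(k_0,k_1)}\le\tfrac98\,8^{\operatorname{Ldim}(B)}.$$
If $k_0=k_1$, then $x$ separates the two parts, and (1) gives $8^{k_0}+8^{k_1}\le8^{\operatorname{Ldim}(B)}$. This proves the claim.

It follows that $\frac89(\frac{3T}8+w)<T$, that is, $w<3T/4$. The learner may again replace $T$ by $3T/4$ and end the phase.

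A single hypothesis with weight 1 is a packing, so $T>1$ on realizable samples. After $j$ completed phases, we therefore have $(4/3)^{j-1}<8^d\le(4/3)^{8d}$, and so $j\le8d$. Each phase uses one query, and each mistake completes a phase. This proves part 1.

For part 2, let $A_\alpha$, for $\alpha\in\{0,1\}^q$, simulate the learner from its first round and answer its $j$th distinct question with $\alpha_j$. On each realizable sample, one of these $2^q$ partial computable functions reproduces the true run. Lemma 11 gives $M^c(\mathcal H)\le2^q(n+1)-1$. ∎

## 6. Characterizations of optimal c-online learning

The classes from Section 4.3 also rule out two ways of characterizing optimal c-online learnability.

### 6.1 Significant inputs fail to characterize optimal c-online learning

An input $(S,x)$ with $S$ realizable is *significant* if all optimal learners agree on it. Hasrati and Ben-David (2023, Section 5.2) show that the following partial procedure $p^{sig}_{\mathcal H}$ computes their common prediction. It processes the instances of $(S,x)$ in order. After $j$ wrong predictions, it searches for a label that would leave a version space of dimension at least $\operatorname{Ldim}(\mathcal H)-j$, and predicts that label. It diverges if there is no such label.

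They state that an RER class of finite dimension is optimally c-online learnable if and only if $p^{sig}_{\mathcal H}$ has a partial computable extension that outputs a bit whenever $S$ is realizable. The next proposition shows that this condition is not sufficient. Their separation theorem does not use that direction.

**Proposition 14.** *There is a DR class $\mathcal H$ with $\operatorname{Ldim}(\mathcal H)=5$ and $M^c(\mathcal H)\ge13$ such that the constant function 0 extends $p^{sig}_{\mathcal H}$.*

**Proof.** By Theorem 8 and Lemma 7, there is a DR class $\mathcal H_0$ of dimension 3 with $M^c(\mathcal H_0)=13$. Add a set $R$ of five new instances on which its members are zero, and let
$$\mathcal H=\mathcal H_0\cup\{\chi_E:E\subseteq R\}.$$
This class is DR, and $M^c(\mathcal H)\ge13$.

Consider a learner that predicts 0 until its first mistake. If this mistake is in $R$, it needs at most five mistakes in total. Otherwise, it needs at most $1+3$. Since $\mathcal H$ contains all subsets of $R$, its dimension is 5. The same reasoning gives $\operatorname{Ldim}(\mathcal H^{(x,0)})\le4$ for $x\in R$, and clearly $\operatorname{Ldim}(\mathcal H^{(x,1)})=4$ for such $x$.

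Now run $p^{sig}_{\mathcal H}$. As long as all previous examples lie outside $R$ and have label 0, it predicts 0 on any instance outside $R$. On an instance in $R$, it diverges, because neither label leaves dimension 5. If an instance outside $R$ receives label 1, the dimension falls to at most 3. In the next round, the procedure searches for dimension 4 and diverges. Its only possible output is therefore 0. ∎

### 6.2 Combinatorial parameters fail to characterize optimal c-online learning

By a combinatorial parameter, we mean one that is invariant under permutations of the domain. No such parameter determines optimal c-online learnability, even for DR classes.

**Proposition 15.** *For each $d\ge2$, there are DR classes $\mathcal H$ and $\mathcal H'$ of Littlestone dimension $d$ that differ by a permutation of $\mathbb N$ and satisfy $M^c(\mathcal H)=G_{\rm eager}(d-1)$ and $M^c(\mathcal H')=d$.*

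**Proof.** Let $\mathcal H$ be the DR class of Section 4.3 with $m=G_{\rm eager}(d-1)$. Up to a renaming of instances, block $e$ is determined by the string $(y^e_1,\dots,y^e_{\ell(e)})$. Every binary string of length at most $m$ arises from infinitely many $e$.

Construct $\mathcal H'$ in the same way, but index the blocks by pairs $(\tau,i)\in\{0,1\}^{\le m}\times\mathbb N$. In block $(\tau,i)$, use the labels $\tau$ and give the $j$th hypothesis the tag $(j,0)$. Then $\mathcal H'$ is DR, and matching blocks with equal strings gives the required permutation.

Each block of $\mathcal H'$ is a finite table that can be computed from its index. The learner with $d$ mistakes described in Section 4.3 is therefore computable for $\mathcal H'$. ∎

## 7. Conclusion and Future Work

We have described all possible c-online mistake bounds of DR and RER classes of a given Littlestone dimension. They fill an interval whose upper end is the value of a finite game in one dimension less, and this value grows exponentially. Relative to an oracle, the worst case either stays exactly the same or falls to the Littlestone dimension. The latter happens precisely at the PA degrees.

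Our results show that the worst cases for DR and RER classes agree in dimensions 1 and 2. We do not know whether they always agree. By Theorem 8, this is the purely combinatorial question of whether $G_{\rm eager}=G_{\rm lazy}$. It would also be interesting to find the least constant $\alpha$ for which $(\alpha+o(1))d$ halting queries guarantee polynomially many mistakes. Theorem 13 places it between $\log_2 3$ and $8$.

## Appendix A. Proof of Lemma 7

We first give a way to join two classes without increasing the dimension.

**Lemma 16 (gluing).** *Let $k\ge0$, and let $Y$ be a subset of the domain. Let $B$ be a nonempty class whose members all agree outside $Y$, and let $c$ be a $k$-center of $B|_Y$. If $\operatorname{Ldim}(D)\le k-1$ and every member of $D$ agrees with $c$ on $Y$, then $\operatorname{Ldim}(B\cup D)\le k$.*

**Proof.** Extend $c$ outside $Y$ by the common values of the members of $B$. At an instance in $Y$, only members of $B$ can disagree with $c$, and those that do form a class of dimension at most $k-1$. Outside $Y$, only members of $D$ can disagree with $c$. Thus $c$ is a $k$-center of $B\cup D$. ∎

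**Proof of Lemma 7.** The argument is the same for both games. Call a position of the $k$-game *centered* if its hypotheses have a $k$-center that agrees with all labels so far. Let $a(k)$ be the number of rounds for which the adversary can keep the position centered. Then $a(k)\le G(k)<\infty$.

We have $a(0)=G(0)=1$. Indeed, a single hypothesis is its own 0-center, while predicting $f_1(x_2)$ forces $f_2\ne f_1$. From now on, let $k\ge1$.

*Step 1: $a(k)\ge3a(k-1)$.* The adversary runs an optimal centered strategy for the $(k-1)$-game three times in succession, on disjoint domains $Y_1,Y_2,Y_3$. In the eager game, these are three infinite parts of $\mathbb N$. In the lazy game, they are the sets of instances named in the three runs.

Let $B_i$ be the set of hypotheses from run $i$. Let $c_i$ be a $(k-1)$-center on $Y_i$ at the end of that run, chosen to agree with its labels. The remaining values are assigned as follows.

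| | $Y_1$ | $Y_2$ | $Y_3$ |
|---|---|---|---|
| $B_1$ | run 1 | $0$ | $0$ |
| $B_2$ | $c_1$ | run 2 | $1$ |
| $B_3$ | $c_1$ | $c_2$ | run 3 |

Each value is known by the time it must be announced, and each hypothesis agrees with all preceding labels.

We claim that $c=c_1\cup c_2\cup c_3$ is a $k$-center. Fix $x\in Y_j$. The hypotheses that disagree with $c$ at $x$ consist of a class $D\subseteq B_j$ of dimension at most $k-2$, together with at most one entire block $B_i$ with $i<j$. If such a block is present, all members of $D$ agree with $c_i$ on $Y_i$. Lemma 16, applied with $Y=Y_i$ and parameter $k-1$, then gives $\operatorname{Ldim}(B_i\cup D)\le k-1$. This proves the claim. The final position is centered, and hence so are all earlier ones.

*Step 2: $G(k)=a(k)+G(k-1)$.* For the lower bound, the adversary plays a centered strategy for $a(k)$ rounds on $Y_1$, ending with a $k$-center $c_1$ that agrees with the labels. It then plays $G(k-1)$ rounds of the $(k-1)$-game on a disjoint domain $Y_2$. Hypotheses from the first run are zero on $Y_2$, and those from the second agree with $c_1$ on $Y_1$. By Lemma 16, the adversary survives both runs.

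For the upper bound, recall that games of finite length are determined. The learner can therefore force a position that is not centered at some round $t\le a(k)+1$. Suppose that the adversary survives this round. Then, for some $s\le t$, the hypotheses that disagree with $y_s$ at $x_s$ have dimension at least $k$. Otherwise, any $k$-center could be changed on $x_1,\dots,x_t$ to agree with the labels.

By (1), the hypotheses that agree with $y_s$ at $x_s$ have dimension at most $k-1$ for as long as the adversary survives. These include $f_t,f_{t+1},\dots$. Rounds $t,t+1,\dots$ thus form a play of the $(k-1)$-game. By (2), the learner can allow at most $G(k-1)-1$ rounds after round $t$. The total is at most $a(k)+G(k-1)$.

Steps 1 and 2 give
$$G(k)=\sum_{j=0}^k a(j)\ \ge\ 1+3\sum_{j=0}^{k-1}a(j)=1+3G(k-1).$$

*Step 3: $G(1)=4$.* Step 1 gives $a(1)\ge3$. Conversely, let the learner predict $f_1(x_2)$ in round 2 and $f_2(x_3)$ in round 3. This makes $f_1,f_2,f_3$ pairwise distinct. In round 4, it predicts their majority value. At least two distinct hypotheses then disagree with $y_4$ at $x_4$, so no 1-center agrees with that label. Hence $a(1)=3$, and Step 2 gives $G(1)=4$. ∎
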